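\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Exclusion and Selection of Invariant Measures in Expanding Circle Maps with State-Dependent Noise}
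\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be an orientation-preserving $C^2$ expanding map of the circle, perturbed by a small noise whose law may depend discontinuously on the state. We determine which measures arise as zero-noise limits when the noise is bounded, centered and uniformly non-degenerate. They are exactly the $f$-invariant probability measures that are uniformly perfect, meaning that enlarging a small ball by a fixed factor at least doubles its mass.

For each such measure we construct one noise, independent of the amplitude and with uniformly bounded densities, whose invariant measures converge to it as the amplitude tends to zero. No subsequence is needed. If the measure does not have full support, the noise is continuous almost everywhere and the transition kernels are quasi-Feller. Thus a quasi-Feller noise can drive the tripling map to the middle-thirds Cantor measure. The measures selected by such noises are dense among all invariant measures, although none of them charges a periodic orbit.
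\end{abstract}

\section{Introduction}

Consider the perturbed dynamical system
\begin{equation}\label{eq:pds}
X_{t+1}=f(X_t)+\gamma\,e(X_t,\varepsilon_{t+1}),
\end{equation}
where $(\varepsilon_t)$ is i.i.d.\ and the amplitude $\gamma>0$ is small. The limits of its invariant measures $\nu^\gamma$ as $\gamma\to0$ describe what the noise selects among the possible long-term behaviors of $f$.

Attali \cite{attali26} studies these limits in the quasi-Feller framework of \cite{attali04}, in which the noise may depend discontinuously on the state. For continuous $f$, the limits are $f$-invariant. When $f$ has a Lyapunov function, a second-order argument then excludes unstable equilibria under non-degeneracy conditions. The last example of \cite{attali26} is the tent map, whose Lyapunov functions are constant on the unit interval, so that this method gives nothing beyond invariance.

We ask what actually happens in such a situation. \emph{Which invariant measures of a chaotic map can be selected by a centered, non-degenerate noise that is allowed to be discontinuous in the state?} We answer this for expanding circle maps, which are smooth analogues of the tent map and likewise have no nonconstant continuous Lyapunov function. For these maps, a small state-independent noise with a density selects the absolutely continuous invariant measure \cite{kifer,BY}. One might expect the same of any centered noise with bounded support and bounded densities. In fact, such noises select a dense family of invariant measures, and this family has a simple geometric description.

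The reason is that every noisy trajectory is shadowed by a true orbit, and each step of the noise determines the starting point of that orbit at one further scale. A centered, non-degenerate noise has to hesitate between left and right at every scale. This prevents the limit from concentrating, and it turns out to be the only constraint.

The main difficulty is that $e$ is not allowed to depend on $\gamma$, whereas producing a prescribed limit requires knowing $\gamma$ with high precision. We overcome it by making the trajectory record the amplitude in its own itinerary.

\subsection*{Contributions}

Throughout, $f$ is an orientation-preserving $C^2$ expanding circle map.
\begin{itemize}
\item \textbf{Exclusion without a Lyapunov function.} If the noise is bounded, centered and has variance bounded below, every zero-noise limit is uniformly perfect (Theorem~\ref{thm:excl}). In particular it charges no periodic orbit and no set of sufficiently small Hausdorff dimension.
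\item \textbf{Selection of every remaining measure.} Each uniformly perfect invariant measure is the limit of $\nu^\gamma$, as $\gamma\to0$, for one such noise with uniformly bounded densities (Theorem~\ref{thm:sel}). The noise is Borel in the state, and its bounds depend on the measure.
\item \textbf{Quasi-Feller selection.} If the measure does not have full support, the kernels can be taken quasi-Feller. Measures obtained in this way are dense among the invariant measures (Corollary~\ref{cor:dense}).
\end{itemize}

\subsection*{Related work}

The use of invariant measures in \cite{attali26} builds on work of Fort and Pag\`es \cite{FP}. For chaotic maps, the theory of stochastic stability gives conditions under which the limit is the physical measure \cite{kifer,BY,CY}. A recent result of this kind, for unimodal maps whose physical measure is singular, is \cite{unimodal}.

The closest earlier results that we know are the instability examples of Keller \cite{keller} and of Blank and Keller \cite{BK}. They concern piecewise expanding interval maps, and the localization they exhibit is tied to periodic turning points. Our maps have no turning points, and we characterize the whole set of limits. In evolutionary game theory, Bergin and Lipman \cite{BL} showed that state-dependent mutation rates can select any invariant distribution of a finite unperturbed chain. Their rates may vanish at different speeds in different states. Here the noise has the same order of magnitude everywhere, and some invariant measures cannot be selected.

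Uniformly perfect measures are studied in \cite{RS,HT}. The fact that a martingale can be localized by controlling its variance appears in \cite{GPZ}. We also use three classical tools: shadowing, markers from symbolic dynamics, and discounted dynamic programming \cite{blackwell}.

\subsection*{Organization of the paper}

Section~\ref{sec:frame} sets up the framework and Section~\ref{sec:excl} proves the exclusion theorem. Section~\ref{sec:finite} imitates a uniformly perfect measure by finite chains. Section~\ref{sec:traps} turns each chain into a trap that retains the system only at one amplitude. Section~\ref{sec:sel} assembles the traps into a single noise and gives examples. Two elementary lemmas are proved in the appendix.

\section{Framework and preliminary estimates}\label{sec:frame}

\subsection{Notation and assumptions}

Let $\T=\R/\Z$. Sets and functions on $\T$ are identified with periodic ones on $\R$. We write $|\cdot|$ for Lebesgue measure, $B(x,r)$ for an open ball, and $[x\pm r]$ for $[x-r,x+r]$. The following assumption is always in force.

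\medskip\noindent\textbf{(H1)} The map $f:\R\to\R$ is $C^2$, satisfies $f(x+1)=f(x)+b$ for an integer $b$, and $1<\lambda\le f'\le\Lambda$.
\medskip

The induced map of $\T$ is also denoted by $f$. The function $e$ in \eqref{eq:pds} is Borel and periodic in $x$. Let $\mu_x$ be the law of $e(x,\varepsilon_1)$ and let $P^\gamma$ be the transition kernel on $\T$. Every Borel family $(\mu_x)$ arises from some $e$, by taking quantile functions. We use two assumptions on the noise.

\medskip\noindent\textbf{(H2)} There are $K,\sigma>0$ such that every $\mu_x$ is carried by $[-K,K]$, has mean $0$, and has variance at least $\sigma^2$.

\medskip\noindent\textbf{(H3)} The laws $\mu_x$ have densities bounded by a constant independent of $x$.
\medskip

The lower bound on the variance in (H2) follows from (H3).

\subsection{Quasi-Feller kernels}

Following \cite{attali04,attali26}, a kernel $P$ on $\T$ is \emph{quasi-Feller} if $P(x,\cdot)=Q(H(x),\cdot)$, where $H$ is a Borel map into a topological space, $w\mapsto Q(w,\cdot)$ is weakly continuous, and $Q(w,\cdot)$ gives no mass to the discontinuity set of $H$ for $w\in\overline{H(\T)}$.

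\begin{lemma}\label{lem:qf}
Assume \emph{(H2)} and \emph{(H3)}. If $x\mapsto\mu_x$ is weakly continuous at Lebesgue-almost every point, then every $P^\gamma$ is quasi-Feller.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the compact space of laws on $[-K,K]$ that obey the density bound of (H3). Take $H(x)=(f(x),\mu_x)\in\T\times\mathcal K$, and let $Q((a,\mu),\cdot)$ be the law of $a+\gamma\xi$ with $\xi\sim\mu$. These laws are absolutely continuous and depend continuously on $(a,\mu)$.
\end{proof}

\subsection{Uniform perfectness and distortion}

\begin{definition}
A probability measure $\nu$ on $\T$ is \emph{uniformly perfect} if there are $A>1$ and $r_0>0$ such that
\begin{equation}\label{eq:up}
\nu\bigl(B(x,Ar)\bigr)\ge2\,\nu\bigl(B(x,r)\bigr)\qquad\text{for all }x\in\T,\ 0<r\le r_0 .
\end{equation}
\end{definition}

Let $x_*\in\R$ be the fixed point of $f$. The \emph{cylinders of order $s$} are the half-open intervals between consecutive points of $f^{-s}(x_*+\Z)$. They form nested partitions and code $f$ by the full shift on $b$ symbols. The next lemma is standard; a proof is in Appendix~\ref{app:dist}.

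\begin{lemma}\label{lem:dist}
\begin{enumerate}
\item[(a)] There is $C_0$ such that $(f^k)'(x)\le e^{C_0|f^k(x)-f^k(y)|}(f^k)'(y)$ for all $k\ge0$ and $x,y\in\R$.
\item[(b)] For each $L\ge1$ there is $\Delta(L)\ge1$ with the following property. If $J\subset J'$ are intervals with $|J'|\le L|J|$ and $|f^kJ|\le2$, then $|f^kJ'|\le\Delta(L)|f^kJ|$.
\item[(c)] For each open arc $I$ there are $k_I,c_I>0$ such that
\[
\bigl|\{x\in\T: f^{s_1}(x),\dots,f^{s_m}(x)\notin I\}\bigr|\le e^{-c_Im}
\]
whenever $0\le s_1<\dots<s_m$ have gaps at least $k_I$. In particular, a closed forward-invariant proper subset of $\T$ is Lebesgue-null.
\end{enumerate}
\end{lemma}

\section{Exclusion of measures that are not uniformly perfect}\label{sec:excl}

\begin{theorem}[Exclusion]\label{thm:excl}
Assume \emph{(H1)} and \emph{(H2)}. Let $\nu$ be a weak limit of $P^\gamma$-invariant probability measures $\nu^\gamma$ along a sequence $\gamma\to0$. Then $\nu$ is $f$-invariant and uniformly perfect, with constants depending only on $f$, $K$ and $\sigma$.
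\end{theorem}

\begin{proof}
\textsc{Step 1. The shadowing orbit.}
Run \eqref{eq:pds} on $\R$ with $X_0\bmod1$ of law $\nu^\gamma$. Let $(\cF_t)$ be the natural filtration and $\xi_{t+1}=e(X_t,\varepsilon_{t+1})$. Put $K_1=K/(\lambda-1)$ and $H_t=[X_t\pm K_1\gamma]$. Since $\lambda K_1=K+K_1$, we have $H_{t+1}\subset f(H_t)$. Hence there is a unique orbit $(Z_t)$ of $f$ with $Z_t\in H_t$ for all $t$.

By stationarity, the law $\rho^\gamma$ of $Z_t\bmod1$ does not depend on $t$, so it is $f$-invariant. Since $|Z_t-X_t|\le K_1\gamma$, the measures $\rho^\gamma$ also converge to $\nu$. Thus $\nu$ is $f$-invariant.

\medskip\textsc{Step 2. Both sides remain possible.}
By (H2), the positive and negative parts of $\xi_{t+1}$ each have conditional mean at least $\sigma^2/(2K)$. With $a=\sigma^2/(4K)$ and $p=a/K$, each of the events $\{\xi_{t+1}\ge a\}$ and $\{\xi_{t+1}\le-a\}$ therefore has conditional probability at least $p$.

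Fix $m\ge1$ with $\lambda^{-m}K_1\le a/(2\Lambda)$. If $\xi_{t+1},\dots,\xi_{t+m}\ge a$, then
\[
Z_t\ge f^{-m}(X_{t+m})-\lambda^{-m}K_1\gamma\ge f^{-1}(X_{t+1})-\frac{a\gamma}{2\Lambda}\ge X_t+\frac{a\gamma}{2\Lambda}.
\]
The same argument applies on the left, so
\begin{equation}\label{eq:twosides}
\PP\Bigl(\pm(Z_t-X_t)\ge\frac{a\gamma}{2\Lambda}\Bigm|\cF_t\Bigr)\ge p^m .
\end{equation}

\textsc{Step 3. Passage to a fixed scale.}
Fix $R\le1/4$, take $\gamma$ with $2K_1\gamma\le R$, and take $T$ with $2K_1\gamma\lambda^T>R$. The intervals $I_t=f^{T-t}(H_t)$, $0\le t\le T$, decrease and contain $Z_T$. Let $\tau\in[1,T]$ be the first time at which $|I_t|\le R$. Since $|f(H_{\tau-1})|\le\Lambda|H_\tau|$, Lemma~\ref{lem:dist}(b) gives $|I_\tau|\ge R/\Delta(\Lambda)$. Put $V=f^{T-\tau}(X_\tau)$. By \eqref{eq:twosides} and Lemma~\ref{lem:dist}(a), there is $c_0\in(0,1]$, depending only on $f,K,\sigma$, such that
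\[
\PP\bigl(\pm(Z_T-V)\ge c_0R\bigm|\cF_\tau\bigr)\ge p^m .
\]

Let $r=c_0R$ and $x\in\T$. The event that $I_\tau$ meets $B(x,r)+\Z$ belongs to $\cF_\tau$ and has probability at least $\rho^\gamma(B(x,r))$. On this event $I_\tau$ meets only one component of $B(x,r)+\Z$. That component is open and has length $2r$, so it misses one of the half-lines $(-\infty,V-r]$ and $[V+r,\infty)$. Therefore
\[
\rho^\gamma\bigl(B(x,r+R)\setminus B(x,r)\bigr)\ge p^m\rho^\gamma\bigl(B(x,r)\bigr).
\]
The portmanteau theorem gives $\nu(B(x,3r/c_0))\ge(1+p^m)\,\nu(B(x,r))$ for all $r\le c_0/4$. A fixed number of iterations yields \eqref{eq:up}.
\end{proof}

Iterating \eqref{eq:up} gives the following consequence.

\begin{corollary}\label{cor:frostman}
Under \emph{(H1)} and \emph{(H2)} there are $C,\alpha>0$ such that every zero-noise limit satisfies $\nu(B(x,r))\le Cr^\alpha$ for all $x$ and $r$. In particular, $\nu$ gives no mass to periodic orbits or to sets of Hausdorff dimension less than $\alpha$.
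\end{corollary}

\section{Imitation of a uniformly perfect measure by finite chains}\label{sec:finite}

Until the end of the proof of Theorem~\ref{thm:sel}, $\nu$ is a fixed uniformly perfect $f$-invariant probability measure. The positive constants $c$ and $C$ depend only on $f$ and $\nu$ and may change from line to line. For large integers $i$ we put
\[
n_i=i^{1/4},\qquad\gamma_i=e^{-n_i},\qquad p_i=\lceil\log i\rceil .
\]
The notation $o(1)$ refers to $i\to\infty$, uniformly in all other variables.

\subsection{Decomposition into binary trees}

A \emph{$\theta$-tree of height $h$} is a family of compact intervals $I_v\subset\R$, indexed by the binary words of length at most $h$, together with probability weights on the two children of each internal node. We require that the children of $I_v$ lie in $I_v$, have length $\theta|I_v|$, are at distance at least $\theta|I_v|$ from each other, and have weights at least $\theta$. Descending from the root according to the weights produces a random \emph{branch}. Its \emph{endpoint} is the midpoint of the leaf reached.

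\begin{lemma}\label{lem:tree}
There are $\theta,\ell\in(0,1)$ such that, for every $h$, there is a random $\theta$-tree of height $h$, with root of length $\ell$, whose endpoint has law $\nu$ modulo $1$.
\end{lemma}

\begin{proof}
Put $L=8A+2$ and $\kappa=1/(2L^2)$. Choose $\theta$ and $\ell$ to be reciprocals of integers, with $\theta\le\min\{\kappa/2,1/(4A+3)\}$ and $4\ell\le r_0$. Start from an interval of length $\ell\theta^h$ centered at a point of law $\nu$. It suffices to show how to pass from a random tree with root of length $r=\ell\theta^k$, $k\ge1$, to a tree with one more level and root of length $r/\theta$, keeping the law of the endpoint modulo $1$.

Cut $\T$ into arcs $a$ of length $r$, with centers $x_a$. Let $m_a$ be the probability that the midpoint of the root lies in $a$. The endpoint is within $r/2$ of that midpoint, so \eqref{eq:up} gives
\[
m_a\le\nu\bigl(B(x_a,4r)\bigr)\le\nu\bigl(B(x_a,4Ar)\setminus B(x_a,4r)\bigr)\le\sum_{a'}m_{a'} ,
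\]
where the sum runs over the arcs with $3r\le d(x_a,x_{a'})\le(4A+1)r$. There are at most $L$ such arcs. One of them, which we call $a^*$, satisfies $m_{a^*}\ge m_a/L$. Each arc equals $a^*$ for at most $L$ arcs $a$. Hence
\[
m'_a:=m_a-\kappa\sum_{a':\,(a')^*=a}m_{a'}\in[m_a/2,\,m_a].
\]

Choose $a$ with probability $m'_a+\kappa m_a$; these numbers sum to $1$. Draw two trees, conditioned to have the midpoints of their roots in $a$ and in $a^*$ respectively. After an integer translation, the two roots are at distance at least $r$ and fit into an interval of length $r/\theta$. Take that interval as the new root, and give the two trees weights proportional to $m'_a$ and $\kappa m_a$. Both weights are at least $\kappa/2$. The first step of the branch selects a tree conditioned on a given arc $a$ with total probability $m_a$. So the law of the endpoint is unchanged.
\end{proof}

\subsection{Labels}

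Each amplitude $\gamma_i$ will use its own region of the circle. These regions are distinguished by the times at which orbits visit a fixed arc. We need the following combinatorial fact, proved in Appendix~\ref{app:marker}.

\begin{lemma}\label{lem:marker}
For large $i$ there are periodic sets $D_i\subset\Z$ containing $0$, with period at most $p_i^4$ and gaps in $[p_i,2p_i]$, such that for $i<i'$ every translate of $D_i$ meets every translate of $D_{i'}$ in $[1,2p_{i'}^4]$.
\end{lemma}

Fix a nondegenerate closed arc $M\subset\T$ with $f(M)\cap M=\emptyset$. Define
\[
\Gamma_i=\bigl\{z\in\T:\ \text{for some }a\in\Z,\ f^s(z)\in M\text{ for all }s\in D_i+a\text{ with }s\ge0\bigr\}.
\]
Clearly $f(\Gamma_i)\subset\Gamma_i$.

\begin{lemma}\label{lem:label}
For large $i$ and all $i'>i$:
\begin{enumerate}
\item[(a)] $d(\Gamma_i,\Gamma_{i'})\ge\exp(-C\log^4i')$;
\item[(b)] the $3\gamma_i$-neighborhood of $\Gamma_i$ has Lebesgue measure at most $\exp(-i^{1/8})$.
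\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $z\in\Gamma_i$ and $z'\in\Gamma_{i'}$. By Lemma~\ref{lem:marker}, there is $s\in[1,2p_{i'}^4]$ with $f^s(z)\in M$ and $f^{s-1}(z')\in M$. Hence $\Lambda^sd(z,z')\ge d(M,f(M))$.

(b) Fix an open arc $I$ at positive distance from $M$. For a point $x$ of the neighborhood, there is $a$ such that $f^s(x)\notin I$ for all $s\in(D_i+a)\cap[0,n_i/(2\log\Lambda)]$. There are at most $p_i^4$ translates of $D_i$. By Lemma~\ref{lem:dist}(c), the measure is at most $p_i^4\exp(-cn_i/p_i)$.
\end{proof}

\subsection{The finite chains}

Fix $1$-Lipschitz functions $g_1,g_2,\dots$ on $\T$, bounded by $1$, with dense span in $C(\T)$. The distance $\dd(\rho,\rho')=\sum_r2^{-r}|\rho(g_r)-\rho'(g_r)|$ metrizes weak convergence. Put
\[
\phi_i(x)=\dd\Bigl(\frac1{p_i^2}\sum_{0\le s<p_i^2}\delta_{f^s(x)},\ \nu\Bigr).
\]
This function takes values in $[0,2]$ and is $\Lambda^{p_i^2}$-Lipschitz. Note that $\gamma_i\Lambda^{p_i^2}=o(1)$.

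\begin{proposition}\label{prop:finite}
For large $i$ there are a nonempty finite set $E_i\subset\T$, a function $u:E_i\to[0,n_i^2]$, and probability laws $(\pi_y)_{y\in E_i}$ on $\R$, such that:
\begin{enumerate}
\item[(a)] $\pi_y$ is carried by $E_i\cap[f(y)\pm2\Lambda\gamma_i]$, has mean within $C\gamma_i^2$ of $f(y)$, and has variance at least $c\gamma_i^2$;
\item[(b)] $\phi_i(y)+\pi_y(u)\le u(y)+o(1)$;
\item[(c)] $E_i$ lies within $2\gamma_i$ of $\Gamma_i$, and every limit point of a sequence $y_i\in E_i$, as $i\to\infty$, belongs to $\bigcup_{k\ge0}f^{-k}(\supp\nu)$.
\end{enumerate}
\end{proposition}

Here and below, replacing the starting point $y$ by $y+1$ translates the transition law by $b$.

\begin{proof}
We drop the index $i$ from $n,\gamma,p,\phi$ and $E$.

\medskip\textsc{Step 1. A random point of $\Gamma_i$.}
Let $0=t_0<t_1<\cdots$ be the nonnegative elements of $D_i$. Fix $k_0$ with $\lambda^{k_0}|M|\ge2$, and put $C_1=2\Delta(1/\theta)$. Take independent copies, indexed by $k\ge0$, of the tree of Lemma~\ref{lem:tree} together with its branch. The height $h$ is chosen so that $\Lambda^{2p}\ell\theta^h\le C_1$.

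We construct nested intervals in stages. Stage $k$ starts from an interval $J$ with
\[
2\le|f^{t_k}J|\le C_1,
\]
and stage $0$ starts from $[0,2]$. The interval $f^{t_k}J$ contains a lift of $M$; take the leftmost one. Its image under $f^{k_0}$ has length at least $2$. Translate the $k$-th tree by the least integer that puts its root inside this image.

Follow the branch down to the first node $v$ with $|f^{t_{k+1}-t_k-k_0}I_v|\le C_1$. This node exists by the choice of $h$. For large $i$ it is not the root, because $t_{k+1}-t_k\ge p$. By Lemma~\ref{lem:dist}(b) and the definition of $C_1$, this image of $I_v$ has length at least $2$. The intervals produced by stage $k$ are the sets $f^{-t_k-k_0}(I_{v'})$, where $v'$ runs along the branch from the first level down to $v$. The last of them starts stage $k+1$.

We obtain a sequence $[0,2]=J_0\supset J_1\supset\cdots$. Let $\cG_l$ be generated by the choices leading to $J_l$ and by the trees of the stages that start at or before $J_l$. Then $J_l$ has two $\cG_l$-measurable children, and $J_{l+1}$ equals each of them with conditional probability at least $\theta$.

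The lengths of these children, and the distance between them, are at least $c|J_l|$. Indeed, suppose the children belong to stage $k$. The corresponding bounds hold after applying $f^{t_k+k_0}$. The image of $J_l$ then has length at most $\Lambda^{k_0}C_1$, so Lemma~\ref{lem:dist}(a) applies.

The intervals $J_l$ shrink to a point $Z$. By construction $f^{t_k}(Z)\in M$ for every $k$, so the whole orbit of $Z$ lies in $\Gamma_i$.

\medskip\textsc{Step 2. The orbit of $Z$ imitates $\nu$.}
Let $W_k$ be the endpoint of the $k$-th translated tree. Modulo $1$, the $W_k$ are independent with law $\nu$. Both $W_k$ and $f^{t_k+k_0}(Z)$ lie in the interval $I_v$ at which stage $k$ stops. Hence
\begin{equation}\label{eq:shadowW}
\bigl|f^s(Z)-f^{s-t_k-k_0}(W_k)\bigr|\le C_1\lambda^{s-t_{k+1}},\qquad t_k+k_0\le s\le t_{k+1}.
\end{equation}
Since $\nu$ is invariant, the sum of $g_r(f^s(Z))-\nu(g_r)$ over the block $t_k\le s<t_{k+1}$ differs by at most $C$ from a centered function of $W_k\bmod 1$ bounded by $4p$.

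A time window of length $p^2$ consists of at most $p$ complete blocks and at most $4p$ other times. The centered terms are independent, so their sum has $L^2$ norm at most $4p^{3/2}$. It follows that, for $s\ge t_k$,
\begin{equation}\label{eq:stat}
\E\bigl[\phi(f^s(Z))\bigm|\text{trees and branches of index less than }k\bigr]\le Cp^{-1/2}.
\end{equation}

\textsc{Step 3. Revealing $Z$ at the speed of the dynamics.}
Let $l(t)=\min\{l:|f^tJ_l|\le\gamma\}$. These are nondecreasing stopping times for $(\cG_l)$, and $l(t)\ge1$. Lemma~\ref{lem:dist}(b) gives
\begin{equation}\label{eq:scale}
c\gamma\le|f^tJ_{l(t)}|\le\gamma .
\end{equation}
Since $f$ expands, $l(\cdot)$ takes each value a bounded number of times. By Lemma~\ref{lem:dist}(a), the images under $f^t$ of the two children of $J_{l(t)}$ are at least $c\gamma$ apart.

To obtain some randomness at every step, we also reveal noisy information about the next choice. Let $B_l=1$ if $J_{l+1}$ is the right child of $J_l$, and $B_l=-1$ otherwise. Let $(\zeta_t)$ be independent signs of mean $1/2$, independent of everything else. Define
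\[
O_{t+1}=\zeta_{t+1}B_{l(t)},\qquad\cF_t=\cG_{l(t)}\vee\sigma(O_1,\dots,O_t),\qquad Y'_t=\E[f^t(Z)\mid\cF_t].
\]
Given $\cG_{l(t)}$, an observation $O_{s+1}$ with $l(s)<l(t)$ reveals only $\zeta_{s+1}$. The remaining observations are bounded in number, and each changes the odds of $B_{l(t)}$ by a factor $3$ or $1/3$. Thus both values of $B_{l(t)}$ have probability at least $c$ given $\cF_t$.

The points $Y'_t$ and $f^t(Z)$ lie in $f^tJ_{l(t)}$, and $Y'_{t+1}$ lies in $f^{t+1}J_{l(t)}$. With Taylor's formula, this gives
\[
|Y'_t-f^t(Z)|\le\gamma,\qquad|Y'_{t+1}-f(Y'_t)|\le\Lambda\gamma,\qquad\bigl|\E[Y'_{t+1}\mid\cF_t]-f(Y'_t)\bigr|\le C\gamma^2 .
\]
Moreover,
\[
\Cov(Y'_{t+1},O_{t+1}\mid\cF_t)=\tfrac12\Cov\bigl(f^{t+1}(Z),B_{l(t)}\bigm|\cF_t\bigr)\ge c\gamma ,
\]
so $Y'_{t+1}$ has conditional variance at least $c\gamma^2$.

Round $Y'_t$ down to a point $Y_t$ of the lattice $\lceil\gamma^{-2}\rceil^{-1}\Z$. Let $E\subset\T$ be the set of values taken with positive probability by some $Y_t\bmod 1$. For $y\in E$, let $\mathcal A(y)$ be the compact set of laws satisfying (a). With suitable constants in (a), the conditional law of $Y_{t+1}$ given $\cF_t$ belongs almost surely to $\mathcal A(Y_t)$. In particular, every $\mathcal A(y)$ is nonempty.

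\medskip\textsc{Step 4. Passage to a Markov rule.}
Suppose that stage $k$ starts at or before $J_{l(t)}$ and that $t_k\ge t$. By \eqref{eq:scale}, $c\gamma\lambda^{t_k-t}\le C_1$, so $t_k\le t+Cn$. Thus $\cF_t$ depends only on the signs $\zeta$ and on the stages with $t_k\le t+Cn$. By \eqref{eq:stat} and the Lipschitz bound on $\phi$, we get $\E[\phi(Y_s)\mid\cF_t]=o(1)$ for $s\ge t+Cn+2p$. With $\beta=1-n^{-2}$, it follows that
\begin{equation}\label{eq:disc}
\E\Bigl[\sum_{s\ge0}\beta^s\phi(Y_{t+s})\Bigm|\cF_t\Bigr]\le Cn+o(n^2)=o(n^2).
\end{equation}

By the contraction principle, the equation
\[
u(y)=\phi(y)+\beta\min_{\pi\in\mathcal A(y)}\pi(u)
\]
has a solution $u\ge0$ on $E$. It satisfies $u(Y_t)\le\phi(Y_t)+\beta\,\E[u(Y_{t+1})\mid\cF_t]$. Iterating and using \eqref{eq:disc}, we find $\max_Eu=o(n^2)$. Let $\pi_y$ attain the minimum. Then (a) holds, and
\[
\phi(y)+\pi_y(u)-u(y)=(1-\beta)\pi_y(u)=o(1),
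\]
which is (b).

\medskip\textsc{Step 5. Location of $E$.}
Each $y_i\in E_i$ lies within $2\gamma_i$ of a point $z_i=f^t(Z)\in\Gamma_i$, for some $t$ and some realization in which all the $W_k$ belong to $\supp\nu$. Let $a_i\ge1$ be the distance from $t$ to the next element of $D_i$. Suppose that $y_i\to y$ along a subsequence. After a further extraction, either $a_i\to\infty$ or $a_i$ equals a constant $a$. Since $\supp\nu$ is closed and forward invariant, \eqref{eq:shadowW} gives $f^{k_0}(y)\in\supp\nu$ in the first case and $f^{a+k_0}(y)\in\supp\nu$ in the second. This proves (c).
\end{proof}

\section{Traps tuned to one amplitude}\label{sec:traps}

We now replace the finite chains by exactly centered noises with bounded densities. We also arrange that the system escapes when the amplitude is wrong. The following observation will be used twice.

\begin{lemma}\label{lem:comb}
Let $S\subset\R$ be a union of intervals of length $L$, separated by gaps of length at least $L$. If $0<\epsilon\le1$ and $I$ is an interval of length at least $(1+\epsilon)L$, then $|I\setminus S|\ge\epsilon|I|/3$.
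\end{lemma}

\begin{proof}
If $I$ meets at most one interval of $S$, the proportion of $I$ outside $S$ is at least $\epsilon/(1+\epsilon)$. If it meets $k\ge2$ of them, it contains $k-1$ gaps, and the proportion is at least $(k-1)/(2k-1)\ge1/3$.
\end{proof}

\begin{proposition}\label{prop:trap}
There is $w\in(0,1/4)$ such that, for large $i$, there exist:
\begin{itemize}
\item a nonempty union $T_i\subset\T$ of closed arcs of length $2w\gamma_i$, separated by gaps at least as long, and lying within $\gamma_i$ of $E_i$;
\item centered laws $(\mu^i_x)_{x\in T_i}$ on $[-4\Lambda,4\Lambda]$, with densities at most $1/w$, depending weakly continuously on $x$ except at finitely many points;
\item a Borel function $U_i:T_i\to[0,n_i^2]$.
\end{itemize}
For $x\in T_i$ and $\tau>0$, the law $Q^\tau_x$ of $f(x)+\tau\gamma_i\xi$, where $\xi\sim\mu^i_x$, has the following properties.
\begin{enumerate}
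\item[(a)] If $|\tau-1|\le n_i^{-3}$, then $Q_x^\tau(T_i)=1$.
\item[(b)] If $|\tau-1|\le n_i^{-5/2}$, then $\int_{T_i}(U_i+\phi_i)\,dQ^\tau_x\le U_i(x)+o(1)$.
\item[(c)] If $|\tau-1|>n_i^{-5/2}$, then $Q^\tau_x(T_i^c)\ge n_i^{-6}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We again drop the index $i$.

\medskip\textsc{Step 1. Adjusting the mean.}
Let $m_y$ and $v_y$ be the mean and variance of $\pi_y$. For $m\in\R$, define
\[
\pi_y^m(y')=\pi_y(y')\Bigl(1+\frac{(m-m_y)(y'-m_y)}{v_y}\Bigr).
\]
This signed measure has mass $1$ and mean $m$, and it is affine in $m$. By Proposition~\ref{prop:finite}(a), we can fix $\delta\in(0,1/6]$, independent of $i$, so that it is a probability measure whenever $|m-f(y)|\le4\Lambda\delta\gamma$. In total variation,
\begin{equation}\label{eq:tilt}
\|\pi^m_y-\pi^{m'}_y\|\le C|m-m'|/\gamma .
\end{equation}

\textsc{Step 2. A grid that avoids its own image.}
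Cut $\T$ into equal arcs of length between $\delta\gamma/2$ and $\delta\gamma$. We choose a \emph{center} in the middle third of each arc so that $d(f(s),s')\ge\delta'\gamma$ for all centers $s,s'$, equal or not.

This can be done one arc at a time if $\delta'/\delta$ is a small enough constant. Indeed, only a bounded number of earlier centers restrict the choice in a given arc, and each excludes a set of length at most $4\delta'\gamma$. The condition with $s'=s$ excludes a set of length at most $2\delta'\gamma/(\lambda-1)$.

Put $w=\min\{\delta/12,\ \delta'/(\Lambda+2)\}$ and $\eta=4\Lambda n^{-3}$. For a center $s$, call $[s\pm w\gamma]$ its \emph{tooth} and $[s\pm(w-\eta)\gamma]$ its \emph{core}. The gaps between teeth have length at least $2w\gamma$. The image under $f$ of any tooth is at distance at least $w\gamma$ from every tooth.

To each $y\in E$ attach the teeth of the two consecutive centers $s\le y<s'$. Their points are within $3\delta\gamma$ of $y$. Let $R_y$ be the mixture of the uniform laws on their cores that has mean $y$. Let $T$ be the union of all the attached teeth.

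\medskip\textsc{Step 3. The transition law.}
For $x\in T$, put
\[
U(x)=\min\bigl\{\pi_y^{f(x)}(u):\ \text{the tooth containing $x$ is attached to $y$}\bigr\}\in[0,n^2],
\]
and let $y(x)$ be the leftmost minimizer. On each tooth, $U$ is a minimum of finitely many affine functions of $f(x)$. Hence $y(x)$ is piecewise constant.

We have $R_y(f)=f(y)+O(\gamma^2)=m_y+O(\gamma^2)$. Since $\pi^m_y$ is affine in $m$, \eqref{eq:tilt} gives
\[
R_y(U)\le\pi_y^{R_y(f)}(u)\le\pi_y(u)+Cn^2\gamma .
\]
Also $R_y(\phi)\le\phi(y)+o(1)$. By Proposition~\ref{prop:finite}(b),
\begin{equation}\label{eq:Ry}
R_y(U+\phi)\le u(y)+o(1).
\end{equation}

Let $N_x$ be the uniform law on the core of the tooth of $T$ nearest to $f(x)$, taking the left one in case of a tie. Define
\[
Q_x=(1-n^{-3})\sum_{y'}\pi_{y(x)}^{m(x)}(y')\,R_{y'}+n^{-3}N_x ,
\]
where $m(x)$ is chosen so that $Q_x$ has mean exactly $f(x)$. The teeth attached to the points in the support of $\pi_{y(x)}$ lie within $3\Lambda\gamma$ of $f(x)$. Hence $N_x$ is carried by $[f(x)\pm4\Lambda\gamma]$, and $m(x)=f(x)+O(n^{-3}\gamma)$. For large $i$, the measure $Q_x$ is therefore a probability mixture of uniform laws on cores contained in $[f(x)\pm4\Lambda\gamma]$.

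Let $\mu^i_x$ be the law of $(X-f(x))/\gamma$ for $X\sim Q_x$. It has the stated mean, support, density bound and continuity. By \eqref{eq:tilt} and \eqref{eq:Ry},
\begin{equation}\label{eq:drift}
Q_x(U+\phi)\le\pi_{y(x)}^{f(x)}(u)+o(1)+O(n^{-3}n^2)=U(x)+o(1).
\end{equation}

\textsc{Step 4. Changing the amplitude.}
The law $Q^\tau_x$ is the image of $Q_x$ under the dilation with center $f(x)$ and ratio $\tau$. This dilation moves points of the support by at most $4\Lambda\gamma|\tau-1|$. In case (a), this is at most $\eta\gamma$, so each core stays inside its tooth. In case (b), $\|Q_x^\tau-Q_x\|\le Cn^{-5/2}$. Since $U+\phi\le n^2+2$, the claim follows from \eqref{eq:drift}.

For (c), we use only the component $N_x$. If $\tau>1+n^{-5/2}$, its dilated core has length at least $(1+n^{-5/2}/2)\,2w\gamma$. By Lemma~\ref{lem:comb}, a proportion at least $n^{-5/2}/6$ of it lies outside $T$.

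If $\tau<1-n^{-5/2}$, let $H=d(f(x),T)\ge w\gamma$. Under $N_x$, the distance to $f(x)$ is uniform on $[H+\eta\gamma,\ H+(2w-\eta)\gamma]$. Points at distance less than $H(1+n^{-5/2})$ are sent to distance less than $H$, hence outside $T$. As $\eta=o(n^{-5/2})$, they again form a proportion at least $n^{-5/2}/6$.

In both cases, $Q^\tau_x(T^c)\ge n^{-11/2}/6\ge n^{-6}$ for large $i$.
\end{proof}

\section{Selection by a single noise}\label{sec:sel}

\subsection{The selection theorem}

\begin{theorem}[Selection]\label{thm:sel}
Assume \emph{(H1)}, and let $\nu$ be a uniformly perfect $f$-invariant probability measure. There is a noise, independent of $\gamma$ and satisfying \emph{(H2)} and \emph{(H3)}, such that $P^\gamma$ has a unique invariant probability measure $\nu^\gamma$ for each $\gamma\in(0,1]$, and
\[
\nu^\gamma\Rightarrow\nu\qquad\text{as }\gamma\to0 .
\]
If $\supp\nu\ne\T$, then $x\mapsto\mu_x$ is weakly continuous at Lebesgue-almost every point, and every $P^\gamma$ is quasi-Feller.
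\end{theorem}

\begin{proof}
\textsc{Step 1. Definition of the noise.}
Take the traps $T_i$ for $i\ge i_0$, with $i_0$ large. Let $\iota(x)$ be the largest $i$ with $x\in T_i$. Put $\iota(x)=0$ if $x$ belongs to no trap or to infinitely many. Let $\mathcal U$ be the uniform law on $[-K,K]$ with $K=15\Lambda^2$, and define
\[
\mu_x=(1-e^{-\iota(x)})\,\mu_x^{\iota(x)}+e^{-\iota(x)}\,\mathcal U .
\]
Thus $\mu_x=\mathcal U$ when $\iota(x)=0$. This family is Borel and satisfies (H2) and (H3).

The kernel $P^\gamma$ has densities bounded by $C/\gamma$. A weak-$*$ limit in $L^\infty$ of Ces\`aro averages therefore gives an invariant probability measure, and every invariant measure is absolutely continuous. The density of $P^\gamma(x,\cdot)$ is positive on $[f(x)\pm K\gamma]$. Since $f$ expands, some iterate of $P^\gamma$ has an almost everywhere positive density on $\T$ from every starting point. So all invariant probability measures are equivalent to Lebesgue measure, which implies uniqueness.

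Suppose that $\supp\nu\ne\T$. By Lemma~\ref{lem:dist}(c), the set $\bigcup_kf^{-k}(\supp\nu)$ is null. By Proposition~\ref{prop:finite}(c), each point outside it has a neighborhood that meets only finitely many traps. Hence $x\mapsto\mu_x$ has at most countably many discontinuities outside this null set, and Lemma~\ref{lem:qf} applies.

\medskip\textsc{Step 2. Four regions.}
It remains to prove convergence. Let $\gamma\in(\gamma_{j+1},\gamma_j]$ with $j$ large, and write $P=P^\gamma$. Then
\begin{equation}\label{eq:jtuned}
0\le1-\gamma/\gamma_j\le n_{j+1}-n_j\le n_j^{-3}.
\end{equation}
Call $i$ a \emph{middle} index if $\sqrt j\le i\le j^{10}$. Call a middle index \emph{tuned} if $|\gamma/\gamma_i-1|\le n_i^{-5/2}$, and \emph{detuned} otherwise. The index $j$ is tuned. Every tuned index satisfies $j/2\le i\le2j$ and $\gamma_i\le2\gamma$.

For a middle index $i$, the set $T_i\cup f(T_i)$ lies within $3\Lambda\exp(-j^{1/8})$ of $\Gamma_i$. Lemma~\ref{lem:label}(a) therefore gives the following separation property.

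\medskip\noindent\textbf{(S)} If $i$ is a middle index, the $\sqrt\gamma$-neighborhood of $T_i\cup f(T_i)$ meets no other middle trap.
\medskip

Partition $\T$ into the sets
\[
\cN=\bigcup_{i>j^{10}}T_i,\qquad\cR=\bigcup_{i\text{ tuned}}T_i\setminus\cN,\qquad\cD=\bigcup_{i\text{ detuned}}T_i\setminus\cN,
\]
and the remainder $\cO$. We have $\iota=i$ on $T_i\setminus\cN$ for each middle index $i$, and $\iota<\sqrt j$ on $\cO$. Put $G=T_j\setminus\cN\subset\cR$. Lemma~\ref{lem:label}(b) gives $|\cN|\le e^{-j}$. We obtain four estimates:
\begin{align}
P(x,\cN)&\le e^{-j/2}&&\text{for all }x,\label{eq:N}\\
P(x,G^c)&\le2e^{-j/2}&&\text{for }x\in G,\label{eq:G}\\
P\bigl(x,\cO\cap[f(x)\pm4\Lambda\gamma]\bigr)&\ge j^{-16}&&\text{for }x\in\cD,\label{eq:D}\\
P(x,S)&\ge e^{-\sqrt j}\,\frac{|S|}{2K\gamma}&&\text{for }x\in\cO,\ S\subset[f(x)\pm K\gamma].\label{eq:O}
\end{align}
The first follows from the density bound. The second follows from the first, \eqref{eq:jtuned} and Proposition~\ref{prop:trap}(a). The third follows from the first, (S) and Proposition~\ref{prop:trap}(c), since $n_i^{-6}\ge j^{-15}$ for middle indices. The fourth comes from the component $\mathcal U$.

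\medskip\textsc{Step 3. The system lives in the tuned traps.}
We show that, from $\cO$, the set $G$ is far easier to enter than it is to leave. Let $N=\lceil\log(1/\gamma)/\log\lambda\rceil=O(j^{1/4})$, and let $x\in\cO$. The interval $f^N([x,x+\gamma])$ has length at least $1$. So there is an orbit $z_t=f^t(z_0)$ with $|z_0-x|\le\gamma$ and $z_N\in T_j$. Put
\[
A_t=\bigl(\cO\cap[z_t\pm5\Lambda\gamma]\bigr)\cup\bigl(\cD\cap[z_t\pm\gamma]\bigr).
\]
Then $x\in A_0$. We claim that $P(x',A_{t+1})\ge ce^{-\sqrt j}$ for every $x'\in A_t$.

If $x'\in\cD$, this follows from \eqref{eq:D}. If $x'\in\cO$, then
\begin{equation}\label{eq:reach}
[f(x')\pm K\gamma]\supset[z_{t+1}\pm10\Lambda\gamma].
\end{equation}
By (S), the interval $[z_{t+1}\pm\gamma]$ meets at most one middle trap. If that trap is tuned, its arcs have length at most $\gamma$, so by Lemma~\ref{lem:comb} it covers at most two thirds of the interval. Since $|\cN|\le e^{-j}$, the set $\cO\cup\cD$ occupies a length at least $\gamma/2$ in this interval. The claim now follows from \eqref{eq:O}.

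By (S) and $z_N\in T_j$, we have $A_N\subset\cO$. By Proposition~\ref{prop:trap}(a), the interval $[f(z_N)\pm4\Lambda\gamma_j]$ meets $T_j$. Hence $[z_{N+1}\pm10\Lambda\gamma]$ contains a whole arc of $T_j$. By \eqref{eq:O} and \eqref{eq:reach}, $P(x',G)\ge ce^{-\sqrt j}$ for $x'\in A_N$. Altogether, for every $x\in\cO$,
\[
\PP_x\bigl(X_N\notin G,\ X_{N+1}\in G\bigr)\ge\bigl(ce^{-\sqrt j}\bigr)^{N+1}\ge\exp(-Cj^{3/4}).
\]

For the stationary chain, entering $G$ and leaving $G$ at a given step have the same probability. Thus \eqref{eq:G} gives
\[
\nu^\gamma(\cO)\exp(-Cj^{3/4})\le2e^{-j/2}.
\]
Invariance and \eqref{eq:D} give $\nu^\gamma(\cD)\le j^{16}\nu^\gamma(\cO)$, and \eqref{eq:N} gives $\nu^\gamma(\cN)\le e^{-j/2}$. Therefore
\begin{equation}\label{eq:R}
\nu^\gamma(\cR^c)\le e^{-j/4}.
\end{equation}

\textsc{Step 4. Identification of the limit.}
Define $U=U_i$ and $\Phi=\phi_i$ on $T_i\setminus\cN$ for each tuned $i$, and put $U=\Phi=0$ outside $\cR$. Then $0\le U+\Phi\le C\sqrt j$. On $\cR$, the component $\mathcal U$ has weight at most $e^{-j/2}$. By (S) and Proposition~\ref{prop:trap}(b),
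\[
P(U+\Phi)\le U+o(1)\qquad\text{on }\cR,
\]
where $o(1)$ now refers to $j\to\infty$. Integrating against $\nu^\gamma$ and using \eqref{eq:R}, we obtain $\nu^\gamma(\Phi)=o(1)$.

Run the stationary chain. With probability at least $1-je^{-j/4}$, the points $X_0,\dots,X_{j-1}$ all lie in $\cR$. By (S), they then lie in a single tuned trap $T_i$. Put $m=p_i^2=O(\log^2j)$. For $s\le m$ we have $|X_{t+s}-f^s(X_t)|\le C\Lambda^m\gamma$. Averaging over sliding windows of length $m$, we get on this event
\[
\dd\Bigl(\frac1j\sum_{t<j}\delta_{X_t},\,\nu\Bigr)\le\frac1j\sum_{t<j}\Phi(X_t)+\frac{4m}j+C\Lambda^m\gamma .
\]
Take expectations. Since $\dd(\cdot,\nu)$ is convex and bounded by $2$, this gives $\dd(\nu^\gamma,\nu)\le\nu^\gamma(\Phi)+o(1)$, which tends to $0$.
\end{proof}

Together with Theorem~\ref{thm:excl}, this answers the question of the introduction.

\begin{corollary}[Characterization]\label{cor:char}
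Assume \emph{(H1)}. For a probability measure $\nu$ on $\T$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some noise satisfying \emph{(H2)}, $\nu$ is a limit of invariant measures along a sequence $\gamma\to0$.
\item[(ii)] For some noise satisfying \emph{(H2)} and \emph{(H3)}, the invariant measures are unique for small $\gamma$ and converge to $\nu$ as $\gamma\to0$.
\item[(iii)] The measure $\nu$ is $f$-invariant and uniformly perfect.
\end{enumerate}
If $\supp\nu\ne\T$, the equivalence remains true when the kernels in \emph{(i)} and \emph{(ii)} are required to be quasi-Feller.
\end{corollary}

\subsection{Examples and applications}

Uniform perfectness is easy to check on cylinders.

\begin{lemma}\label{lem:cyl}
Let $\nu$ be a probability measure on $\T$. Suppose there are $m\ge1$ and $\kappa<1$ such that, for every $s$, each cylinder of order $s+m$ has at most $\kappa$ times the mass of the cylinder of order $s$ containing it. Then $\nu$ is uniformly perfect.
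\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dist}(a), a cylinder and its parent have comparable lengths. Hence $B(x,r)$ meets a bounded number of the maximal cylinders of length at most $r$. One of these has mass at least $c\,\nu(B(x,r))$. For small $r$, its ancestor $km$ generations back has length at most $C^{km}r$ and mass at least $c\kappa^{-k}\nu(B(x,r))$. Choose $k$ with $c\kappa^{-k}\ge2$.
\end{proof}

\subsubsection{Gibbs measures}

Let $\nu$ be the Gibbs measure of a H\"older potential on a mixing subshift of finite type with positive entropy, contained in the full shift that codes $f$. It has no atoms and satisfies $\nu[vv']\le C\nu[v]\nu[v']$ for all words $v,v'$ \cite{bowen}. Lemma~\ref{lem:cyl} applies, so $\nu$ can be selected. This includes the measure of maximal entropy of $f$. If the subshift is proper, the kernels are quasi-Feller. For example, a bounded, centered, quasi-Feller noise with bounded densities drives $x\mapsto3x$ to the middle-thirds Cantor measure.

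\subsubsection{Positive entropy is not enough}

For the doubling map, let the binary digits form a stationary renewal sequence in which the gap between consecutive ones equals $k$ with probability proportional to $k^{-4}$. The resulting measure is ergodic, has positive entropy and has no atoms. It gives $[0,2^{-s})$ a mass at least $cs^{-2}$. By Corollary~\ref{cor:frostman}, no noise satisfying (H2) selects it, even along a subsequence.

\subsubsection{Density of the selected measures}

\begin{corollary}\label{cor:dense}
Under \emph{(H1)}, the measures $\lim_{\gamma\to0}\nu^\gamma$ obtained from quasi-Feller noises satisfying \emph{(H2)} and \emph{(H3)} are dense among the $f$-invariant probability measures.
\end{corollary}

\begin{proof}
Measures carried by periodic orbits are dense among the invariant measures \cite{sigmund}. Consider such an orbit, coded by a word $v$. Concatenate the blocks $v^k0$ and $v^k1$, chosen by independent fair coins, and average over the $m$ possible shifts, where $m$ is the block length. This gives an invariant measure, which converges to the periodic one as $k\to\infty$.

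For each shift, any $m$ consecutive symbols include a fair coin independent of the earlier symbols. So the hypothesis of Lemma~\ref{lem:cyl} holds with $\kappa=1/2$ for each shift, and hence for their average. Only $O(2^{s/m})$ words of length $s$ occur, so the support is not $\T$. Apply Theorem~\ref{thm:sel}.
\end{proof}

\section{Conclusion}

For orientation-preserving $C^2$ expanding circle maps, centering and non-degeneracy of a bounded noise impose exactly one condition on its zero-noise limits besides invariance, namely uniform perfectness. The exclusion of unstable fixed points is one consequence of this condition. Within this class, bounded densities do not single out the physical measure, even when the noise is continuous almost everywhere.

Three questions are left open. We do not determine which measures of full support can be selected by quasi-Feller noises, since our construction gives only a Borel noise in that case. The exclusion theorem uses boundedness, and we do not describe the limits under a second-moment assumption alone. Finally, our results are one-dimensional. In higher dimension, we expect the right condition to forbid concentration near hyperplanes as well as near points.

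\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:dist}}\label{app:dist}

(a) The function $\log f'$ is Lipschitz, and $|f^s(x)-f^s(y)|\le\lambda^{s-k}|f^k(x)-f^k(y)|$ for $s\le k$. Sum over $s<k$.

(b) Suppose first that $|f^kJ|\le\epsilon_0:=e^{-3C_0}/L$. Let $\widehat J$ be the preimage under $f^k$ of the $1$-neighborhood of $f^kJ$. By (a), $(f^k)'$ varies by a factor at most $e^{3C_0}$ on $\widehat J$. Each component of $\widehat J\setminus J$ thus has length at least $e^{-3C_0}|J|/|f^kJ|\ge L|J|$. Hence $J'\subset\widehat J$, and $|f^kJ'|\le e^{3C_0}L|f^kJ|$.

In general, fix $m$ with $2\lambda^{-m}\le\epsilon_0$. If $k\ge m$, apply the first case to $k-m$ and lose a factor at most $\Lambda^m$. If $k<m$, the ratio of the two lengths is at most $\Lambda^mL$.

(c) Choose $k_I$ so that $I$ contains a cylinder $I'$ of order $k_I$. The set $\{f^{s_l}\in I'\}$ is a union of cylinders of order $s_l+k_I\le s_{l+1}$. By (a), it occupies a proportion at least $e^{-C_0}|I'|$ of each cylinder of order $s_l$. Conditioning successively gives the bound. For the last assertion, take $I$ disjoint from the invariant set. \qed

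\subsection{Proof of Lemma~\ref{lem:marker}}\label{app:marker}

We construct the sets by induction, starting at an index with $p_i\ge13$. Let $p=p_{i'}$. The earlier sets have at most $i'p^4\le e^{2p}$ translates in total, and each translate meets every block of $2p$ consecutive integers.

Start from the point $t=0$. In each round, choose an integer $t'\in(t+p,t+3p]$ that belongs to at least a fraction $1/(2p)$ of the translates not met in earlier rounds. Add $t'$ to the set. If $t'-t>2p$, add $t+p$ as well. Then continue from $t'$. All the gaps lie in $[p,2p]$.

After $4p^2+1$ rounds, the number of translates not yet met is at most $e^{2p}(1-1/(2p))^{4p^2+1}<1$. The last point $L$ satisfies $L\le3p(4p^2+1)\le p^4$. Extend the set periodically with period $L$ to obtain $D_{i'}$.

Every translate of an earlier $D_i$ meets $D_{i'}\cap(0,L]$. Every translate of $D_{i'}$ has the form $D_{i'}+a$ with $0\le a<L$. It therefore meets every translate of $D_i$ in $[1,2L]$. \qed

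\end{document}
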